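# How Large Must One Batch Be? Tight Bounds for Subsampled PAM

Claude

*Autonomous unpublished manuscript*

## Abstract

OneBatchPAM searches for $k$ medoids among all $n$ data points but evaluates its swaps on a single uniform batch of size $m$. For metric data of diameter $D$, we determine the batch size at which every local optimum has average cost at most $\alpha\,\mathrm{OPT}+\varepsilon D$. The bounds cover every $\alpha\ge5$. They are tight up to constants depending on $\alpha$, provided that $k$ and $1/\varepsilon$ are large and $n\ge\mathrm{poly}(k/\varepsilon)$. Keeping PAM's ratio $5$ takes $\Theta\big(\frac k\varepsilon(\log n+\min\{k,1/\varepsilon\})\big)$ samples, fewer than the $O(k\varepsilon^{-2}\log n)$ given by uniform convergence. A factor $\log n$ is necessary for every $\alpha<7$, and the dependence on $n$ disappears for $\alpha>7$.

We also compute exact worst-case ratios for batches of logarithmic size, with random initialization, an adversarial data order and a vanishing additive error. The ratio is $7$ for OneBatchPAM, $6$ for CLARA on the same batch, and $17$ for OneBatchPAM with nearest-neighbor weights.

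## 1 Introduction

PAM improves a set of $k$ medoids by exchanging one of them at a time. In a metric space, its local optima are $5$-approximations (Arya et al. 2004). Evaluating the exchanges takes a quadratic number of distances, so large datasets call for sampling.

CLARA runs PAM inside a sample. OneBatchPAM (de Mathelin et al. 2025) uses the sample only to estimate the objective and keeps every data point as a candidate. Its authors show that it reproduces the swaps of FasterPAM when $m$ is of order $(D/\Delta)^2\log n$, where $\Delta$ is the smallest gap met along the run. Treating $D/\Delta$ as a constant, they list a ratio of $5$ for their method against $10$ for CLARA. They argue that matching PAM needs fewer points than a coreset, and their experiments favor nearest-neighbor weights.

The gap $\Delta$ can be arbitrarily small. This paper asks what one batch guarantees when nothing is assumed about it.

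Theorem 1 gives the necessary and sufficient batch size for each target ratio $\alpha\ge5$, up to an additive error $\varepsilon D$. Matching PAM's ratio does take fewer points than the coreset bound $k\varepsilon^{-2}\log n$. However, the factor $k$ cannot be removed, and the factor $\log n$ cannot be removed for any ratio below $7$.

Theorem 2 concerns the batch size $m\propto\log(kn)$ used by de Mathelin et al. At this size, the worst-case ranking is reversed: CLARA is best, searching all $n$ candidates is worse, and nearest-neighbor weighting is much worse.

## 2 Related Works

### Local search for k-medoids

Arya et al. (2004) proved that single swaps have locality gap $5$, and Gupta and Tangwongsan (2008) simplified the proof. We refine the latter argument by keeping the slack in its triangle inequalities. Our hard instances start from the mechanism of the tight example of Arya et al., in which half of the medoids each serve two optimal clusters and the other half are wasted.

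Bhattacharya et al. (2024) showed that restricting the candidates of local search causes an additive loss. Our upper bound of $6$ for CLARA uses that idea. Other polynomial-time algorithms have much smaller ratios (Cohen-Addad et al. 2025; OpenAI 2026), and our lower bounds concern single-swap search only.

### Subsampling methods

Uniform convergence, as in Mishra, Oblinger and Pitt (2001), gives $5\,\mathrm{OPT}+\varepsilon D$ from $O(k\varepsilon^{-2}\log n)$ samples. This is the best gap-free bound at ratio $5$ that we know of. For a fixed $\alpha>5$, a routine multiplicative Chernoff bound reduces it to $O(k\varepsilon^{-1}\log n)$.

Czumaj and Sohler (2007) and Ben-David (2007) obtain sizes independent of $n$ by choosing the centers inside the sample. Their analyses lose a factor $2$, which is the origin of the ratio $10$. Huang, Jiang and Lou (2023) study multiplicative guarantees on balanced data and use rare clusters for their lower bound.

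### Coresets for k-medians

Strong coresets in finite metrics need $\Omega(k\varepsilon^{-2}\log n)$ points (Cohen-Addad et al. 2022). Prabhu, Schwiegelshohn and Shyam (2026) study summaries that only preserve approximation guarantees. For metric $k$-means, they show that a loss factor below $4$ forces $\Omega(\log n/\log\log n)$ points.

These works, and Baker et al. (2020), build metrics from set systems so that some candidate fits the summary too well. We borrow that device. Their bounds do not determine the quality of local optima, which may already cost $5\,\mathrm{OPT}$ without any sampling.

## 3 From the Batch to the Dataset

### Notations

A dataset $\mathcal X_n$ is a list of $n$ points of a metric space, with repetitions allowed. Its diameter is $D$. For nonnegative weights $w$, we write $w[f]=\sum_xw_xf(x)$, and $w[f;A]$ for the same sum restricted to $A$.

Let $P$ be the uniform distribution on $\mathcal X_n$. The objective is $\mathcal L(\mathcal M)=P[d(\cdot,\mathcal M)]$, and $\mathrm{OPT}$ is its minimum over sets of $k$ data points. The batch $\mathcal X_m$ consists of $m$ independent draws from $P$, with empirical distribution $\widehat P$.

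A set $\mathcal M$ of $k$ candidates is a *local optimum for $w$* if no exchange of a medoid with a candidate strictly lowers $w[d(\cdot,\mathcal M)]$. Unless stated otherwise, every data point is a candidate.

### Unif, CLARA and NNIW

All three procedures start from random medoids and perform the eager swaps of FasterPAM (Schubert and Rousseeuw 2021) until they reach a local optimum. Appendix A gives the pseudo-code.

- **Unif** is the basic OneBatchPAM, with weights $\widehat P$ and candidates $\mathcal X_n$.
- **CLARA**, taken here with a single sample, has weights $\widehat P$ and candidates $\mathcal X_m$.
- **NNIW** has candidates $\mathcal X_n$. Every data point gives weight $1/n$ to its nearest batch point.

### Batch size and approximation ratio

Given $n$ and $k$, call $m$ *$(\alpha,\varepsilon)$-sufficient* if, on every dataset and with probability at least $2/3$, all local optima for $\widehat P$ satisfy

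$$\mathcal L(\mathcal M)\le\alpha\,\mathrm{OPT}+\varepsilon D.\tag{1}$$

**Theorem 1.** *For every $\alpha\ge5$ there are constants $c,C>0$ with the following property. Let $k\ge C$, $0<\varepsilon\le1/C$ and $n\ge(k/\varepsilon)^C$, and define*

$$\Phi_\alpha=\begin{cases}\ln n+\min\{k,1/\varepsilon\}&\text{if }\alpha=5,\\ \ln n&\text{if }5<\alpha<7,\\ \min\big\{k,\ 1/\varepsilon,\ \sqrt{\ln n/\ln\ln n}\big\}&\text{if }\alpha=7,\\ 1&\text{if }\alpha>7.\end{cases}$$

1. *Every $m\ge C\frac k\varepsilon\Phi_\alpha$ is $(\alpha,\varepsilon)$-sufficient.*
2. *No $m\le c\frac k\varepsilon\Phi_\alpha$ is $(\alpha,\varepsilon)$-sufficient.*
3. *If $\alpha<7$, $\varepsilon\le1/(Ck)$ and $m=\lfloor c\frac k\varepsilon\ln n\rfloor$, then on some ordered dataset the output of Unif itself violates (1) with probability at least $1/2$.*

*Proof outline.* For the upper bound, we split $d(x,\mathcal M)$ into a part described by $k$ numbers and a slack in the triangle inequality. Only the slack needs a union bound over all medoid sets. For the lower bound, we construct local optima that exploit both the position of the batch points and the fluctuations of their counts. Appendix B contains the full proof.

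Now fix a rule for choosing $m$. The *asymptotic ratio* of a procedure is the infimum of the $\alpha$ such that, for every fixed $k$ and $\varepsilon>0$, the probability that its output violates (1) tends to $0$ as $n\to\infty$, uniformly over ordered datasets.

**Theorem 2.** *Let $m=\lceil B\ln(kn)\rceil$ for a constant $B>0$. The asymptotic ratio is exactly $7$ for Unif, $6$ for CLARA and $17$ for NNIW. The last two values hold whenever $m\to\infty$ and $m=o(n)$. If $m/\ln n\to\infty$, the asymptotic ratio of Unif is exactly $5$.*

The proof is in Appendix C. Table 1 compares these values with the earlier ones.

| Procedure | Listed by de Mathelin et al. | Exact ratio at $m=\lceil100\ln(kn)\rceil$ |
|---|---|---|
| CLARA | 10 | **6** |
| OneBatchPAM, Unif | 5, for constant $D/\Delta$ | **7** |
| OneBatchPAM, NNIW | not analyzed | **17** |

*Table 1: Asymptotic ratios in general metrics, without a gap assumption.*

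**Why does $\log n$ cost only $1/\varepsilon$ at ratio 5?** A local optimum can approach ratio $5$ on the batch only if its empirical slack is nearly zero. A nonnegative variable with a small empirical mean is estimated at a fast rate. When the slack is large, the estimate is less accurate, but the local optimum is better by an amount that pays for the error.

**Where does 7 come from?** With $n$ candidates, a medoid can be close to about $\log n$ prescribed batch points and to few other data points. The triangle inequality limits the resulting loss to $2\,\mathrm{OPT}$. This loss can occur together with the full locality gap.

**Why does a larger batch not repair NNIW?** An unsampled point can be nearer to a remote batch point than to any sampled point of its own kind. Moving its weight there can nearly triple its distance to the optimal center. This bias persists as long as $m=o(n)$.

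## 4 Discussion and Limitations

**Relation to the gap-dependent guarantee.** Our results do not contradict Theorem 1 of de Mathelin et al. They show that its conclusion does not extend to a gap-free ratio of $5$ with a batch of size $O(\log(kn))$.

**Local optima and runs.** Parts 1 and 2 of Theorem 1 concern the worst local optimum, as the classical ratio $5$ does. Part 3 and Theorem 2 concern actual runs, with the candidates scanned in an order chosen by the adversary. We do not show that random initialization reaches the local optima responsible for the two minima in $\Phi_5$ and $\Phi_7$.

**Scope.** The hard instances are general metrics with repeated points. Those of Theorem 1 use the rule that a swap of zero gain is rejected. Smaller batches may suffice for $\ell_1$ data, and NNIW may well be preferable on typical data. We compare the procedures at equal batch size, and do not analyze the Debias and lightweight-coreset variants.

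## 5 Conclusion and Perspectives

In the regime of Theorem 1, the size of a uniform batch is now determined for every ratio $\alpha\ge5$, with critical behavior at $5$ and $7$. With logarithmic batches, the larger candidate set of OneBatchPAM gives a worse asymptotic ratio than CLARA. The corresponding questions for $\ell_1$ data and for a random scanning order remain to be studied.

## References

- Arya, Garg, Khandekar, Meyerson, Munagala, Pandit (2004). Local search heuristics for k-median and facility location problems. *SIAM J. Comput.* 33(3).
- Baker, Braverman, Huang, Jiang, Krauthgamer, Wu (2020). Coresets for clustering in graphs of bounded treewidth. arXiv:1907.04733.
- Ben-David (2007). A framework for statistical clustering with constant time approximation algorithms for K-median and K-means clustering. *Machine Learning* 66.
- Bhattacharya, Costa, Garg, Lattanzi, Parotsidis (2024). Fully dynamic k-clustering with fast update time and small recourse. arXiv:2408.01325.
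- Cohen-Addad, Grandoni, Lee, Schwiegelshohn, Svensson (2025). A (2+ε)-approximation algorithm for metric k-median. arXiv:2503.10972.
- Cohen-Addad, Larsen, Saulpic, Schwiegelshohn (2022). Towards optimal lower bounds for k-median and k-means coresets. arXiv:2202.12793.
- Czumaj, Sohler (2007). Sublinear-time approximation algorithms for clustering via random sampling. *Random Struct. Algorithms* 30.
- de Mathelin, Cecchi, Deheeger, Mougeot, Vayatis (2025). OneBatchPAM: A fast and frugal k-medoids algorithm. arXiv:2501.19285.
- Guha, Mishra, Motwani, O'Callaghan (2000). Clustering data streams. *FOCS*.
- Gupta, Tangwongsan (2008). Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
- Huang, Jiang, Lou (2023). The power of uniform sampling for k-median. arXiv:2302.11339.
- Joag-Dev, Proschan (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
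- Mishra, Oblinger, Pitt (2001). Sublinear time approximate clustering. *SODA*.
- OpenAI (2026). The approximation threshold for metric k-median. Preprint.
- Prabhu, Schwiegelshohn, Shyam (2026). Approximation preserving coresets. arXiv:2606.17316.
- Schubert, Rousseeuw (2021). Fast and eager k-medoids clustering. arXiv:2008.05171.

## Appendix A. Algorithm

**Algorithm 1: eager swaps for weights $w$ and candidates $Y$.**

1. Choose $k$ entries of $Y$ uniformly at random as the medoids.
2. Scan $Y$ in the order of the dataset. For each non-medoid $y$, find the medoid whose replacement by $y$ gives the lowest weighted cost. Make this swap if the cost strictly decreases.
3. Repeat step 2 until a full scan makes no swap.

## Appendix B. Proof of Theorem 1

### B.1 The locality gap with its slack

Fix an optimal set $\mathcal M^*$. Let $o(x)$ be a nearest member of $\mathcal M^*$ to $x$, and let $C_o=\{x:o(x)=o\}$. For a medoid set $\mathcal M$, define

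$$a(x)=d(x,\mathcal M^*),\quad b(x)=d(x,\mathcal M),\quad t(x)=d(o(x),\mathcal M),$$
$$u=a+b-t,\qquad v=a+t-b.$$

The triangle inequality gives $u,v\ge0$. Also $u+v=2a$.

**Lemma 3.** *Let $\mathcal M$ be a local optimum for $w$ with candidates $Y$. For any choice of points $y_o\in Y$, $o\in\mathcal M^*$,*

$$w[b]\le\sum_ow[d(\cdot,y_o);C_o]+2w[v].\tag{2}$$

*If $Y=\mathcal X_n$, then $w[b]\le5w[a]-2w[u]$ and $w[b]\le(5-1/k)\,w[a]$.*

*Proof.* Let $\pi(o)$ be a nearest medoid to $o$, and let $N_s$ be the set of points assigned to $s\in\mathcal M$. Call $s$ *free* if $\pi^{-1}(s)$ is empty. Let $F$ be the set of free medoids, and let $J$ be the set of $o$ that share their image under $\pi$ with another center. Since $|\mathcal M|=|\mathcal M^*|$, we have $|F|=|J|-|\pi(J)|\ge|J|/2$.

Suppose that $\pi^{-1}(s)\subseteq\{o\}$, and swap $s$ for $y_o$. Send $C_o$ to $y_o$. Send each $x\in N_s\setminus C_o$ to $\pi(o(x))\ne s$, which is within distance $a+t=b+v$. Local optimality gives

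$$w[b-d(\cdot,y_o);C_o]\le w[v;N_s\setminus C_o].$$

Add these inequalities with coefficient $1$ for the pairs $(\pi(o),o)$ with $o\notin J$, and with coefficient $1/|F|$ for the pairs in $F\times J$. Each $o$ has total coefficient $1$. The right side becomes $w[\kappa v]$, where:

- $\kappa\le2$ everywhere;
- $\kappa(x)\le1$ if the medoid of $x$ is not free;
- $\kappa(x)\le2-1/k$ if $o(x)\in J$.

This proves (2). Taking $y_o=o$ gives $w[b]\le w[a]+2w[v]=5w[a]-2w[u]$.

For the last claim, put $\xi=4a-\kappa v$. Then $w[\xi]\le5w[a]-w[b]$, and pointwise $\xi\ge2u$ and $\xi\ge2(2-\kappa)a$. If $\xi\ge a/k$ everywhere, we are done.

Otherwise, pick $x$ with $\xi(x)<a(x)/k$. Its medoid $s'$ is free, $o=o(x)$ is not in $J$, and $u(x)<a(x)/2$. Put $s=\pi(o)$ and $T=d(o,s)$. Since $T=a(x)+b(x)-u(x)\ge u(x)$, we have

$$d(o,s')\le a(x)+b(x)=T+u(x)\le2T.$$

Let $R=w[v;N_s]$. On $N_s$ we have $\xi\ge2a\ge v$, so $R\le w[\xi]$. Swapping $s$ for $o$ and moving only $N_s$ gives $w[b-a;N_s\cap C_o]\le w[v;N_s\setminus C_o]$. As $b-a+v=T$ on $C_o$, it follows that $T\,w[1;N_s\cap C_o]\le R$.

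If $s$ is deleted, a point of $N_s\cap C_o$ can go to $s'$ at extra cost at most $v+T$. Every other point of $N_s$ can move at extra cost at most $v$. These nonnegative bounds have total weight at most $2R$. Swapping $s$ for any $o'\in\mathcal M^*$ therefore gives $w[b-a;C_{o'}]\le2R$. Summing over $o'$,

$$w[b]-w[a]\le2kR\le2k\,(5w[a]-w[b]).$$

Hence $w[b]\le(5-\frac4{2k+1})w[a]\le(5-\frac1k)w[a]$. ∎

### B.2 Upper bounds

Consider $N$ fixed functions with values in $[0,2D]$ and a real number $\theta$. For $y\in[0,1]$ we have $e^{\theta y}\le1+(e^\theta-1)y$. Markov's inequality and a union bound show that, with probability at least $1-\delta/4$, all $N$ functions satisfy

$$\theta\widehat P[f]\le(e^\theta-1)P[f]+\frac{2D}m\ln\frac{4N}\delta.\tag{3}$$

There is one function $a$, and there are at most $n^k$ functions $u$ and $n^k$ functions $v$. Every $t$ is a convex combination of the $2^k$ functions equal to $0$ or $D$ on each cell $C_o$.

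Fix $\eta\in(0,1]$ and $\theta\ge1$, and put $r=D(k+\ln(1/\delta))/m$. Apply (3) to $t,a,u,v$ with the respective parameters $-\eta,\eta,-1,\theta$. With probability at least $1-\delta$, every $\mathcal M$ satisfies

$$P[t]\le(1+\eta)\widehat P[t]+O(r/\eta),\qquad\widehat P[a]\le(1+\eta)\mathrm{OPT}+O(r/\eta),\tag{4}$$

$$P[u]\le2\widehat P[u]+O(r\ln n),\qquad\widehat P[v]\le e^\theta P[v]+O(r\ln n/\theta).\tag{5}$$

Let $\mathcal M$ be a local optimum for $\widehat P$. Averaging the last two bounds of Lemma 3 and using $t=a+b-u$ gives $\widehat P[t]\le(6-\frac1{2k})\widehat P[a]-2\widehat P[u]$. By (4),

$$P[t]\le\big(6-\tfrac1{2k}+18\eta\big)\mathrm{OPT}-2\widehat P[u]+O(r/\eta).$$

Now $\mathcal L(\mathcal M)=P[t]-\mathrm{OPT}+P[u]$. Bounding $P[u]$ first by (5) and then by $2\,\mathrm{OPT}$, we obtain

$$\mathcal L(\mathcal M)\le\big(5-\tfrac1{2k}+18\eta\big)\mathrm{OPT}+O(r/\eta+r\ln n),\tag{6}$$

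$$\mathcal L(\mathcal M)\le\big(7-\tfrac1{2k}+18\eta\big)\mathrm{OPT}+O(r/\eta).\tag{7}$$

We need one more bound at $\alpha=7$. Take $\eta\le1/17$ and $\theta=\ln\frac1{6\eta}$. Lemma 3 gives $\widehat P[t]=\widehat P[b-a+v]\le3\widehat P[v]$. Since $3(1+\eta)\le\frac3{1+\eta}+6\eta$ and $v\le2a$,

$$P[t]\le\frac{6\widehat P[a]}{1+\eta}+6\eta\widehat P[v]+O(r/\eta)\le6\,\mathrm{OPT}+P[v]+O\Big(\frac r\eta+\frac{\eta r\ln n}\theta\Big).$$

Use $\mathcal L(\mathcal M)=P[t]+\mathrm{OPT}-P[v]$ and choose $\eta=\sqrt{\ln\ln n/\ln n}$. For large $n$, this gives

$$\mathcal L(\mathcal M)\le7\,\mathrm{OPT}+O\big(r\sqrt{\ln n/\ln\ln n}\big).\tag{8}$$

Set $\delta=1/3$. For $5<\alpha<7$ and for $\alpha>7$, use (6) and (7) respectively, with a small constant $\eta$. For $\alpha=5$ and $\alpha=7$, use them with $\eta=\max\{1/k,\varepsilon\}/36$, so that $(18\eta-\frac1{2k})\mathrm{OPT}\le\varepsilon D/2$. Together with (8), this proves part 1.

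### B.3 A family of local optima

A *model* is a finite metric space of $V$ locations with a distribution $P$. It has a special location $z$ with $P(z)\ge1/2$. Locations of mass zero are allowed and are still candidates.

To turn a model into a dataset, give each $y\ne z$ exactly $\lfloor nP(y)\rfloor+1$ copies and give the rest to $z$. This changes the distribution by at most $V/n$ in total variation. Thus all objectives change by at most $DV/n$, and the two batches can be coupled to agree with probability at least $1-mV/n$. We will always have $V\le\sqrt n$ and at least $k$ copies of $z$.

Our models have three regions at mutual distance $4$. One is $\{z\}$. Each of the others consists of *sites* and of *set points*, which represent sets of sites. Within a region:

- two sites, or two set points, are at distance $2$;
- a set point is at distance $1$ from its members and $3$ from the other sites.

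This is a metric for any choice of sets. In the *pair region*, the sites are called *ends* and the set points are pairs. In the *core*, the sites are called *leaves*, and one set point, the *hub*, contains them all.

The *part* of a medoid in the pair region is the end itself or the two ends of the pair. The next lemma also allows a modified core, provided that it stays at distance at least $4$ from the other regions.

**Lemma 4.** *Let $\lambda>0$, $\rho\ge1$ and $g>0$, with $\rho+g\le2$. Let $\mathcal M$ contain $z$ and no leaf, and let $w_z\ge\lambda$. Then $\mathcal M$ is a local optimum for $w$ if the following conditions hold.*

1. *The parts are disjoint, and pairs outside $\mathcal M$ have weight zero.*
2. *Ends in a part weigh at least $\lambda/2$. Each pair $s=\{x,x'\}\in\mathcal M$ satisfies $w_x,w_{x'}\le\lambda$ and $|w_x-w_{x'}|\le w_s$.*
3. *Ends in no part weigh less than $\lambda/2$. If such an end exists, then some end is a medoid.*
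4. *Every core point outside $\mathcal M$ of positive weight is a leaf of weight at most $g\lambda/4$. It is at distance $\rho$ from one medoid and at least $\rho+2$ from the others.*
5. *The leaves at distance $\rho$ from each core medoid have total weight at least $\lambda/2$.*
6. *Each core candidate is either at distance at least $\rho$ from all leaves, or at distance at least $\rho+g$ from all leaves but one.*

*Proof.* Every point of positive weight is within distance $2$ of $\mathcal M$, so an insertion helps only its own region.

An insertion gains at most $\lambda$. Indeed, an end helps only itself. A pair helps only its ends that lie in no part, each by distance $1$. A core candidate helps at most one leaf.

A deletion loses at least $\lambda$. For $z$ this is clear. A deleted end moves by at least $2$, both ends of a deleted pair move by at least $1$, and the leaves of a deleted core medoid move by at least $2$.

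These losses remain valid when the inserted point is in another region. In the pair region, they also remain valid when the two parts are disjoint. Three kinds of swaps $s\to y$ are left.

- If $s=\{x,x'\}$ and $y=x$, the change is at least $w_{x'}+w_s-w_x\ge0$.
- If $y\ne s$ is a pair meeting the part of $s$, the gain is below $\lambda/2$. Some end in the part of $s$ moves by at least $1$, so the loss is at least $\lambda/2$.
- If $s$ and $y$ are in the core, either nothing gains or a single leaf $x$ does. In the latter case, the change is at least $g(\lambda/2-w_x)-\rho w_x\ge0$. ∎

In the next two propositions, $w$ counts the batch draws and $\rho=g=1$. Condition 6 is then automatic. We describe $P$ through the expected counts $mP$, and put the remaining mass on $z$.

### B.4 Overfitting the leaves

**Proposition 5.** *For $0<\gamma\le1/10$ there is a constant $A=A(\gamma)$ such that the following holds. Let $k\ge16/\gamma$, $\mu\ge A\ln k$ and $m\ge8k\mu$. There are a model with $V\le ke^{A\mu}$ and $P(z)\ge1-4k\mu/m$, and a number $h\ge k\mu/(2m)$, such that $\mathrm{OPT}\le(1+3\gamma)h$ and, with probability at least $0.9$, some local optimum costs at least $(7-9\gamma)h$. On this event, Algorithm 1 returns such a solution if it starts from $k$ copies of $z$ and uses a suitable fixed order.*

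*Proof.* Let $G=\lfloor k/2\rfloor-1$ and $K=k-1-G$. Then $G<K\le G+2$ and $K\ge k/2$, so

$$2G(2-3\gamma)\ge(4-7\gamma)K.\tag{9}$$

**The model.** Take $2G$ ends, matched into $G$ pairs. Each end has expected count $(2-3\gamma)\mu$, and each pair has expected count $3\gamma\mu$.

The core has $K$ groups of $\ell=3\lceil\mu/\gamma\rceil$ leaves, each leaf with expected count $\mu/\ell$. Its set points have mass zero. They are the hub, one *large set* of $2\ell/3$ leaves in each group, and all the *small sets*, meaning the subsets of a group with at most $2\mu$ leaves.

The bounds on $V$ and $P(z)$ follow. Put $h=K\mu/m$. Choosing $z$, the hub and all ends gives $\mathrm{OPT}\le(1+3\gamma)h$.

**The local optimum.** By Bernstein's inequality, a count of mean at most $2\mu$ deviates by more than $\gamma\mu$ with probability at most $2e^{-\gamma^2\mu/5}$. Apply this to the at most $k(\ell+3)$ counts of ends, pairs, leaves, groups, and leaves of large sets. For large $A$, with probability at least $0.9$, none deviates by more than $\gamma\mu$, and $w_z\ge m/4$.

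Let $\mathcal M$ consist of $z$, all pairs and, in each group, a small set containing all its sampled leaves. Lemma 4 applies with $\lambda=2(1-\gamma)\mu$: end counts lie in $[(2-4\gamma)\mu,\lambda]$, pair counts are at least $2\gamma\mu$, group counts are at least $\lambda/2$, and leaf counts are at most $2\gamma\mu\le\lambda/4$.

A small set contains at most a fraction $\gamma$ of its group. The leaves therefore cost at least $(3-2\gamma)h$. By (9), the ends cost at least $(4-7\gamma)h$.

**The run.** We first record a *filling observation*. Suppose that the scan begins with all copies of $k-1$ locations $y_1,\dots,y_{k-1}$. Suppose also that each $y_i$ is strictly the nearest of $z,y_1,\dots,y_{k-1}$ to some point of positive weight. Starting from $k$ copies of $z$, the algorithm then reaches $\{z,y_1,\dots,y_{k-1}\}$. Indeed, the first copy of $y_i$ brings a positive gain. Deleting a spare copy of $z$ is free, whereas deleting an earlier $y_j$ is not. Further copies of $y_i$ gain nothing.

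Scan the pairs first, then the large sets, then the small sets, then everything else. The observation installs all pairs and large sets. While the small sets are scanned, we claim that each group keeps exactly one medoid, which covers at least $(2/3-\gamma)\mu$ draws.

Under this invariant, inserting a small set gains at most $2(1/3+2\gamma)\mu$. Deleting any medoid outside its group loses at least $2(2/3-\gamma)\mu$, which is larger. So a small set can replace only the medoid of its own group, and it does so exactly when it covers more draws. This preserves the invariant.

The sampled leaves of a group form a small set, and the large set does not contain them all. The scan of the small sets therefore ends at a local optimum of the form above. ∎

### B.5 Exploiting the fluctuations of the counts

The next construction places medoids between ends that the batch underestimates. Such a medoid has no weight of its own, so it is stable only if its two ends have equal counts. We make every pair available and choose the matching after seeing the batch.

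**Proposition 6.** *There are absolute constants $p_0\in(0,1)$, $k_0$ and $\sigma_0$ such that the following holds. Let $k\ge k_0$ and $K=\lfloor p_0k/10\rfloor$. Let $\sigma\in[\sigma_0,K]$ be an even integer, let $q\ge1$ be an integer, and let $m\ge4k\sigma^2$. Put $H=K(\sigma^2/2-\sigma)$. There is a model with $V\le k^{13}q^{3\sigma^2}$ and $\mathrm{OPT}\le H/m$ in which, with probability at least $0.9$, some local optimum satisfies*

$$m\,\mathcal L(\mathcal M)\ge(7-2/q)H+2K\sigma.$$

*Proof.* **The model.** Take $k-2$ ends of expected count $\sigma^2$, and include all their pairs with mass zero. Let $N=100H^2$. The leaves form the grid $[N]\times[q\sigma^2]$, with equal masses and total expected count $H$.

The core set points have mass zero. They are the hub and all products $I\times T$, where $I$ is an interval and $|T|=\sigma^2$. The bound on $V$ follows from $N\le k^6$ and $\binom{q\sigma^2}{\sigma^2}\le q^{3\sigma^2}$. Choosing $z$, the hub and all ends costs $H/m$.

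**Five likely events.** Put $\lambda=\sigma^2-4\sigma$, so that $H=K\lambda/2+K\sigma$. For large $k_0$ and $\sigma_0$, each of the following events fails with probability at most $0.02$.

(a) We have $w_z\ge\lambda$. This follows from $P(z)\ge1/2$ and Chebyshev's inequality.

(b) The core receives between $K\lambda/2$ and $K\sigma^2$ draws. The failure probability is at most $H/(K\sigma)^2\le1/(2K)$.

(c) These draws have distinct first coordinates. The failure probability is at most $H^2/(2N)$.

(d) The number $Z$ of ends with count below $\lambda/2$ is less than $K$. Chebyshev's inequality gives $\mathbb EZ\le4k/\sigma^2$, and Markov's inequality applies.

(e) At least $3K+1$ ends have their count in $[\lambda-\sigma,\lambda]$.

To justify (e), note that by the Berry–Esseen theorem each count lies in $[\sigma^2-5\sigma,\sigma^2-4\sigma]$ with probability at least an absolute constant. This defines $p_0$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). In particular, decreasing functions of two different counts have nonpositive covariance. Hence the number of end counts below any threshold has variance at most $k$. The number in (e) is a difference of two such numbers, so it has variance at most $4k$ and mean at least $p_0(k-2)$. Chebyshev's inequality gives (e).

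**The local optimum.** The counts in (e) take at most $\sigma+1\le K+1$ values. These ends therefore contain $K$ disjoint pairs with equal counts. Put $K-1-Z$ of these pairs in $\mathcal M$. Add $z$, and add every end outside the chosen pairs whose count is at least $\lambda/2$.

By (b) and (c), we can split $[N]$ into $K$ intervals that each receive between $\lambda/2$ and $\sigma^2$ draws. For each interval $I$, add a set $I\times T$ containing its draws. The number of medoids is

$$1+(K-1-Z)+\big(k-2-2(K-1-Z)-Z\big)+K=k,$$

and all conditions of Lemma 4 hold.

**Its cost.** The chosen sets cover a fraction $1/q$ of the leaves, so the core contributes $(3-2/q)H$ to $m\mathcal L(\mathcal M)$. Each chosen pair and each of the $Z$ omitted ends contributes $2\sigma^2$. Their total is

$$2\sigma^2(K-1)=4H+4K\sigma-2\sigma^2\ge4H+2K\sigma.\qquad∎$$

### B.6 Lower bounds

We choose $c$ small in terms of $\alpha$, and then $C$ large. Let $m\le c\frac k\varepsilon\Phi_\alpha$, and call $\mathcal L(\mathcal M)-\alpha\,\mathrm{OPT}$ the *excess* of $\mathcal M$.

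It suffices to find a model with $V\le\sqrt n$ in which, with probability at least $0.9$, some local optimum has excess at least $5\varepsilon$. Indeed, $D=4$. The conversion of B.3 then changes the excess by at most $4(\alpha+1)/\sqrt n<\varepsilon$, and the probability by at most $m/\sqrt n\le0.1$.

**Small batches: $m\le k/(1000\varepsilon)$.** Take $z$ and $k-1$ ends, each of mass $1/(100\max\{m,k\})$. By Markov's inequality, at most half of the ends are sampled with probability at least $0.98$. The sampled ends, completed by copies of $z$, have batch cost zero. Their true cost is at least $k/(200\max\{m,k\})\ge5\varepsilon$, while $\mathrm{OPT}=0$.

This settles $\alpha>7$. From now on $m/k>1/(1000\varepsilon)$, so $m/k$ is large. At least one of the next two cases applies.

**Case 1: $\alpha\in\{5,7\}$ and $m\le2c\frac k\varepsilon\Psi$,** where $\Psi=\min\{k,1/\varepsilon\}$ if $\alpha=5$, and $\Psi=\Phi_7$ if $\alpha=7$.

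Apply Proposition 6 with $\sigma$ the largest even integer not exceeding $\min\{p_0\Psi/20,\sqrt{m/(4k)}\}$. Take $q=1$ if $\alpha=5$, and $q=\sigma$ if $\alpha=7$. In both cases $q^{3\sigma^2}\le n^{1/4}$, so $V\le\sqrt n$. Since $2H/\sigma\le K\sigma$, the excess is at least

$$\frac{K\sigma}m=\Omega\Big(\min\Big\{\frac{k\Psi}m,\sqrt{\frac km}\Big\}\Big)=\Omega\Big(\frac\varepsilon{\sqrt c}\Big).$$

The last step uses $\Psi\le1/\varepsilon$. For small $c$, this is at least $5\varepsilon$.

**Case 2: $\alpha<7$ and $m\le2c\frac k\varepsilon\ln n$.** Fix $\gamma\le1/10$ with $7-9\gamma-\alpha(1+3\gamma)\ge\gamma$, and let $A=A(\gamma)$.

If $m\ge8Ak\ln k$, apply Proposition 5 with $\mu=\min\{m/(8k),\ln n/(4A)\}$. Then $\mu\ge A\ln k$ and $V\le kn^{1/4}\le\sqrt n$. The excess is at least

$$\gamma h\ge\min\{\gamma/16,\ \gamma\varepsilon/(16Ac)\}\ge5\varepsilon.$$

Otherwise, apply Proposition 6 with $q=\lceil4/(7-\alpha)\rceil$ and $\sigma$ the largest even integer not exceeding $\sqrt{m/(4k)}$. Now $\sigma^2\le2A\ln k$, so $\sigma\le K$ and $V\le k^{13+6A\ln q}\le\sqrt n$. The excess is at least $(7-\alpha)H/(2m)=\Omega(7-\alpha)$, which exceeds $5\varepsilon$. This proves part 2.

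In part 3, the first branch of Case 2 applies. The initial medoids fail to be all copies of $z$ with probability at most

$$k\Big(\frac{4k\mu}m+\frac Vn\Big)\le\frac{2k\varepsilon}{Ac}+\frac k{\sqrt n}\le0.1.$$

By the last statement of Proposition 5, the output violates (1) with probability at least $0.7$. ∎

## Appendix C. Proof of Theorem 2

Throughout this appendix, $k$ is fixed while $m,n\to\infty$.

### C.1 Upper bounds

**Unif.** Take $\eta=1/(36k)$ and an arbitrarily small fixed $\delta$. Inequality (7) gives ratio at most $7$. If $m/\ln n\to\infty$, inequality (6) gives ratio at most $5$.

**CLARA.** In (2), let $y_o$ be the batch point of $C_o$ nearest to $o$, or any candidate if there is none. Every batch point $x\in C_o$ has $d(x,y_o)\le2a(x)$. Since $v\le2a$, we get $\widehat P[b]\le6\widehat P[a]$.

Given any $k$ entries of the batch, the other $m-k$ are independent draws. Hoeffding's inequality and a union bound over the at most $m^k$ choices give $\mathcal L(\mathcal M)\le\widehat P[b]+o(D)$ for all $\mathcal M\subseteq\mathcal X_m$, with probability tending to $1$. Likewise, $\widehat P[a]\le\mathrm{OPT}+o(D)$. The ratio is at most $6$.

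**NNIW.** We use the composition argument of Guha et al. (2000). Let $\beta=P[d(\cdot,\mathcal X_m)]$. Moving each point to its nearest batch point changes every objective by at most $\beta$. Lemma 3 therefore gives $\mathcal L(\mathcal M)\le5\,\mathrm{OPT}+6\beta$.

If the cell of $x$ contains a batch point $y$ with $a(y)\le a(x)$, then $d(x,\mathcal X_m)\le2a(x)$. Among $m+1$ independent draws, at most $k$ are strict minimizers of $a$ in their cell. By exchangeability, the points $x$ with no such $y$ have expected mass at most $k/(m+1)$. Thus $\beta\le2\,\mathrm{OPT}+o(D)$ with probability tending to $1$, and the ratio is at most $17$.

### C.2 The lower bound 7

Fix $\gamma\le1/10$, and choose $k\ge16/\gamma$ with $k^2>AB$. Apply Proposition 5 with $\mu=\gamma m/(8k^2)$. For large $n$, we have $A\ln k\le\mu\le\ln n/(4A)$, so $V\le\sqrt n$ and $mV/n\to0$.

The initial medoids are all copies of $z$ with probability at least $1-\gamma-o(1)$. Moreover, $h\ge\gamma/(16k)$ does not tend to $0$. The asymptotic ratio is therefore at least $(7-9\gamma)/(1+3\gamma)$. Let $\gamma\to0$.

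### C.3 The lower bounds 5, 6 and 17

**A common model.** Fix $\gamma\le1/10$ and $k\ge16/\gamma$, and take $G$ and $K$ as in Proposition 5. Put $\tau=\gamma/(4k^2)$ and $h=K\tau$.

There are $G$ disjoint pairs of mass $3\gamma\tau$, whose ends each have mass $(2-3\gamma)\tau$. The core has $K$ groups of $\lceil2/\gamma\rceil$ leaves. Each group has total mass $\tau$, spread evenly. The core set points are the hub, of mass zero, and one *group point* of mass $\gamma\tau$ for each whole group. The remaining mass, at least $1-\gamma/k$, is on $z$.

Convert this model into a dataset as in B.3. The hub has one copy, so it is unsampled with probability tending to $1$ when $m=o(n)$. Let $\mathcal M$ consist of $z$, the pairs and the group points. We adapt the dataset to each procedure.

- **Unif.** Make no change, and set $\rho=1$.
- **CLARA.** For each distance between distinct locations, add $1-\gamma$ for every endpoint that is a group point. This preserves the triangle inequality. Set $\rho=2-\gamma$. The unsampled hub is not a candidate.
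- **NNIW.** Set $\rho=1$ and $\vartheta=2/3-\gamma$. Replace a fraction $1-\gamma$ of the copies of each leaf, rounded down, by distinct *clients*. Join each client to its leaf by an edge of length $\vartheta$, and to the hub by an edge of length $1-\vartheta$. Extend the metric by shortest paths, which leaves the old distances unchanged.

In all cases $D\le5$.

**The weights converge to the model distribution $P$** in total variation, in probability. For Unif and CLARA, this is the law of large numbers.

For NNIW, every location of positive mass is sampled with probability tending to $1$. Two clients are at distance $2(1-\vartheta)>\vartheta$. Apart from the unsampled hub, the nearest other location to a client is thus its own leaf. Every unsampled client returns its weight to that leaf, and at most $m+1=o(n)$ data points are exceptions.

**The set $\mathcal M$ is stable with a margin.** Subtract $\gamma\tau$ from the mass of each medoid in $P$. The resulting weights satisfy Lemma 4 with $\lambda=2\tau$ and $g=\gamma$. For condition 6, note that a client is at distance $2-\vartheta\ge1+\gamma$ from all leaves but its own.

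Now restore the subtracted mass. Each medoid is at distance at least $1$ from every other location. Hence every swap to a different location increases the cost under $P$ by at least $\gamma\tau$. Since the weights converge and $D\le5$, the set $\mathcal M$ is a local optimum for the actual weights with probability tending to $1$.

**The algorithm reaches $\mathcal M$.** List all copies of $\mathcal M\setminus\{z\}$ first. For each procedure, the initial medoids are all copies of $z$ with probability at least $1-\gamma-o(1)$. The filling observation of B.4 then shows that the output is $\mathcal M$.

**Costs.** By (9), the ends contribute at least $(4-7\gamma)h$ to $\mathcal L(\mathcal M)$. The core contributes $h$ for Unif, $(2-\gamma)h$ for CLARA, and $(1+(1-\gamma)\vartheta)h$ for NNIW. We bound $\mathrm{OPT}$ by choosing $z$, the hub and all ends. Up to $o(1)$ terms, this gives:

| Procedure | $\mathcal L(\mathcal M)$ is at least | $\mathrm{OPT}$ is at most |
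|---|---|---|
| Unif | $(5-7\gamma)h$ | $(1+6\gamma)h$ |
| CLARA | $(6-8\gamma)h$ | $(1+6\gamma)h$ |
| NNIW | $(17/3-9\gamma)h$ | $(1/3+7\gamma)h$ |

The number $h>0$ does not depend on $n$. Letting $\gamma\to0$ gives the lower bounds $5$, $6$ and $17$. ∎
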